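\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb E}
\def\bP{\mathbb P}
\def\R{\mathbb R}
\def\cD{{\mathcal D}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cA{{\mathcal A}}
\def\one{{\mathbf 1}}
\def\He{{\mathrm H}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Detecting asymptotic dependence in max-mixtures]{Detecting asymptotic dependence in max-mixture spatial processes: optimal rates and the limits of composite inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-mixture, asymptotic dependence/independence, detection boundary, composite likelihood, rank test}

\begin{document}

\begin{abstract}
We determine how weak the max-stable part of a max-mixture process may be and still be detected from $N$ independent replications at finitely many sites, censored below a fixed threshold. We work under smoothness conditions which hold for non-degenerate Brown--Resnick components. Suppose that the max-stable part can be extreme at all sites at once, and that the joint tail dependence coefficient $\eta$ of the inverse max-stable part is below $1/2$. Then the smallest detectable mixing coefficient has order $N^{-(1-\eta)}$, the limit experiment is Poisson, and a rank test attains this rate. Tests which combine tight statistics of pairs of sites cannot improve on $N^{-1/2}$. More generally, we find the exact detection exponent of such composite tests for every family of blocks of sites containing an asymptotically dependent pair.
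\end{abstract}

\maketitle

\section{Introduction}

The probability that rainfall or temperature is extreme at several places together depends strongly on whether the process is asymptotically dependent (AD) or asymptotically independent (AI). The max-mixture of \cite{WT12},
\[
Z=\max\{aX,(1-a)Y\},
\]
with $X$ max-stable and $Y$ inverse max-stable, contains both cases. It is AI for $a=0$, whereas for every $a>0$ the dependence of $X$ governs the far joint tail. Choosing between AI and AD therefore amounts to testing $a=0$.

Inference for this model is usually based on pairs of sites. Censored pairwise likelihood is used in \cite{WT12,BGT16}. Ahmed, Maume-Deschamps, Ribereau and Vial \cite{AMRV} fit the $F$-madogram by least squares, prove consistency under an identifiability condition, and find in simulations that their method does better near $a=0$. A madogram criterion for choosing $a$ is given in \cite{AMR18}. The pairwise likelihood tests of \cite{AMR17} concern interior values of $a$, and the boundary is approached there by testing $a=0.01$. These works leave open how small a value of $a$ can be detected, and whether pairs are enough to detect it.

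We answer both questions for $N$ independent replications at $D$ fixed sites, censored below a fixed threshold. The lower bounds need two smoothness assumptions, which hold in particular for the model selected for the rainfall data in \cite{AMRV}. Let $\eta$ be the joint tail dependence coefficient of $Y$ at the $D$ sites, and suppose that $X$ can be extreme at all of them together. The smallest detectable $a$ has order
\[
N^{-1/2}\ \text{ if }\eta>\tfrac12,\qquad (N\log N)^{-1/2}\ \text{ if }\eta=\tfrac12,\qquad N^{-(1-\eta)}\ \text{ if }\eta<\tfrac12
\]
(Theorem \ref{th:sharp}). The last case cannot occur with two sites, but it does with three, and with many sites the exponent can be close to $1$. In that case the limit experiment is a Poisson process. A rank test with a standard exponential null limit attains the rate without knowing the margins or the laws of $X$ and $Y$ (Theorem \ref{th:rank}). For a specified local alternative whose exponent measure has a positive continuous density, rank tests come arbitrarily close to the best possible power (Theorem \ref{th:eff}).

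This gain is out of reach of pairwise methods. Let each block of sites in a given family produce an arbitrary statistic of its own censored data, tight under $a=0$, and let a test combine these statistics. Theorem \ref{th:comp} shows that its detection exponent is at most that of the best single block. Pairs never improve on $N^{-1/2}$, and blocks of $k$ sites never improve on $N^{-(1-1/k)}$, however many blocks are used. Thus, for $\eta<1/2$, pairs need about $a^{-2}$ replications where $a^{-1/(1-\eta)}$ suffice.

The closest earlier phenomenon in extreme value theory is the infinite Fisher information of the logistic model at exact independence, found by Tawn \cite{Tawn88}; see also \cite{Tawn90} for more than two variables. Exact independence corresponds to $\eta=1/D$. Here the null law is dependent, and for the rank tests it is unknown. Tests of the dependence class based on $\eta$ go back to \cite{LT96} and have been developed for groups of variables in \cite{CSS19}. In \cite{HW19} a different model places the transition inside the parameter space. For ordinary two-component mixtures, non-Gaussian limits caused by a heavy-tailed density ratio are known \cite{DJ17,BMX24}. Our passage from the tail of the score to the limit experiment is of that kind; the reduction to a mixture and the computation of this tail are specific to max-mixtures. The bound for composite tests adapts a Cauchy--Schwarz induction used by Sherstov \cite{Sh16} and by Rao and Yehudayoff \cite{RY15} for multiparty set disjointness.

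Section \ref{Se:2} presents the models and the assumptions. Section \ref{Se:3} describes the law of a max-mixture for small $a$. The likelihood ratio, the rank tests and the composite tests are studied in Section \ref{Se:4}. Section \ref{Se:5} gives examples and Section \ref{Se:6} concludes.

\section{Models and tools}\label{Se:2}

The sites are indexed by $\cD=\{1,\dots,D\}$, with $D\ge2$ fixed. Operations and inequalities on vectors are componentwise, and $\one=(1,\dots,1)$. For $S\subset\cD$, $x_S$ is the restriction of $x$ to $S$, completed by zeros when needed. We put $\osc y=\max y-\min y$. Positive constants $c,C$ may change from line to line. They depend on the model, but not on $a$ or $N$.

We write $\|\cdot\|$ for the $L^1$ norm of a signed measure, and $\He(P,P')$ for the $L^2$ distance between square roots of densities. Recall that $\He^2\le\|P-P'\|\le2\He$ and that $1-\He^2/2$ is multiplicative under products. Hence $\|P^{\otimes N}-P'^{\otimes N}\|\le2\sqrt N\,\He$, and this norm tends to $2$ if $N\He^2\to\infty$.

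\subsection{Max-stable and inverse max-stable models}
A simple max-stable vector $X$ has margins $F(z)=e^{-1/z}$. It is the maximum of the points of a Poisson process whose intensity $\Lambda$, the exponent measure, is the image of $\xi^{-2}d\xi\otimes\bP$ under $\xi W$, where $W\ge0$ and $\E W_i=1$ \cite{dH84}. For $S\neq\emptyset$ let
\[
\chi_S=\E\min_{i\in S}W_i ,
\]
and let $\chi_\emptyset=1$. The sites of $S$ can be extreme together under $X$ exactly when $\chi_S>0$.

Let $X'$ be another simple max-stable vector, independent of $X$, with spectral vector $W'$. Put
\[
\ell(x)=\E\max_i x_iW_i',\qquad \varphi(z)=-\log(1-e^{-1/z}).
\]
The function $\ell$ is nondecreasing, subadditive and homogeneous of order $1$ on $[0,\infty)^D$, and $\ell(x)\ge\max x$. The \textbf{inverse max-stable} vector $Y$ is defined by $Y^*:=\varphi(Y)=1/X'$. It has margins $F$, and $\bP(Y^*>x)=e^{-\ell(x)}$. Set
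\[
\Theta_S=\ell(\one_S),\qquad \eta_S=1/\Theta_S,\qquad \Theta=\Theta_\cD,\qquad\eta=\eta_\cD .
\]
All the $Y_i$, $i\in S$, exceed their $(1-q)$-quantile with probability $q^{1/\eta_S}$. So $\eta_S$ is the \textbf{tail dependence coefficient} of \cite{LT96} for the block $S$. Note that $\chi_S$ always refers to $X$, and $\Theta_S,\eta_S$ to $Y$.

\subsection{Censored max-mixture model}
The vector $Z=aX\vee(1-a)Y$, $a\in[0,1]$, has margins $F$. Fix a threshold $u>0$. We observe $Z^k\vee u$ for independent copies $Z^1,\dots,Z^N$ of $Z$. Let $x_0=\varphi(u)$, and let $P_a$ be the law of $\varphi(Z\vee u)$ on $\Omega=[x_0,\infty)^D$. Expectation for the sample is denoted by $\E_a$. Densities on $\Omega$ are taken with respect to
\[
m=(\delta_{x_0}+\mathrm{Leb})^{\otimes D},
\]
and $I(x)=\{i:x_i>x_0\}$ is the set of uncensored sites.

\subsection{Assumptions}
\begin{description}
\item[(A)] For each nonempty $B\subset\cD$, the image under $\zeta\mapsto(\log\zeta_i)_{i\in B}$ of the restriction of $\Lambda$ to $\{\zeta_i>0,\ i\in B\}$ has a density $\lambda_B$ on $\R^B$, with $\lambda_B(y)\le Ce^{-\max y}$.
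\item[(B)] The exponent measure of $X'$ is carried by $(0,\infty)^D$. In logarithmic coordinates it has a positive $C^1$ density $\lambda'$, and for some $\delta_0>0$
\[
\lambda'(y)\le Ce^{-\max y-\delta_0\osc y},\qquad |\nabla\log\lambda'(y)|\le C(1+\osc y).
\]
\end{description}
We take versions with $\lambda_B(y+t\one)=e^{-t}\lambda_B(y)$, and write $\lambda=\lambda_\cD$. The same identity holds for $\lambda'$. The density $\lambda_B$ vanishes almost everywhere if and only if $\chi_B=0$. Under (B), $W'_i$ and $W'_j$ are both positive and unequal with positive probability, so that
\begin{equation}\label{eq:strict}
1<\Theta_S<|S|\qquad\text{for }|S|\ge2 .
\end{equation}
Both assumptions are checked for standard models in Section \ref{Se:5}.

\section{The max-mixture near asymptotic independence}\label{Se:3}

\subsection{Joint exceedances}
The first result needs neither (A) nor (B). Let $U_i=1-F(Z_i)$, which is uniform on $[0,1]$.

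\begin{Pro}\label{p:exc}
Uniformly in $a\in[0,1]$ and $q\in(0,1/2]^S$,
\[
\bP(U_i\le q_i,\ i\in S)=(1+O(a))\,e^{-\ell((-\log q)_S)}+a\,\E\min_{i\in S}q_iW_i+O\big(a(\max q)^2\big).
\]
In particular, for scalar $q$, the function $\Gamma_a(q)=\bP(\max_{i\in S}U_i\le q)$ satisfies
\begin{equation}\label{eq:diag}
\Gamma_a(q)=(1+O(a))\,q^{\Theta_S}+a\chi_Sq+O(aq^2).
\end{equation}
\end{Pro}

\begin{proof}
Let $\bar q=\max q$ and $1/z_i=-\log(1-q_i)=q_i+O(\bar q^2)$. Let $A_Y$ be the event that $(1-a)Y_i>z_i$ for all $i\in S$. The marginal probabilities $1-(1-q_i)^{1-a}$ lie in $[(1-a)q_i,q_i]$. By monotonicity and subadditivity of $\ell$, $\bP(A_Y)$ equals $e^{-\ell((-\log q)_S)}$ times a factor in $[(1-a)^{\Theta_S},1]$.

The points of $aX$ have intensity $a\Lambda$. Let $A_X$ be the event that one of them exceeds $z_i$ at all $i\in S$. Then $\bP(A_X)=a\E\min_{i\in S}q_iW_i+O(a\bar q^2)$ and $\bP(A_X\cap A_Y)=O(a\bar q^2)$.

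The event $\{Z_i>z_i,\ i\in S\}$ contains $A_X\cup A_Y$. On the rest of it, either two points of $aX$ each exceed some $z_i$, or one point does and so does $(1-a)Y$. This has probability $O(a\bar q^2)$.
\end{proof}

\subsection{Density of the inverse max-stable part}
Let $f^*$ be the Lebesgue density of $Y^*$, and $f$ the density of $P_0$.

\begin{Pro}\label{p:dens}
Assume (B). Then $\ell$ has positive continuous partial derivatives on $(0,\infty)^D$. Put
\[
p=\nabla\ell(\one),\qquad \mu_p(y)=\prod_i p_ie^{-p_iy_i},\quad y\in\R^D,
\]
so that $\sum_ip_i=\Theta$. The following hold.
\begin{enumerate}
\item[(i)] For each nonempty $I$, the density of $Y^*_I$ is at most $Ce^{-\ell(x_I)}$ on $[x_0,\infty)^I$.
\item[(ii)] $f(x)\ge c\exp\{-\ell(x)-C\log^2(\max x/\min x)\}$ on $\Omega$.
\item[(iii)] $e^{\Theta t}f^*(t\one+y)\to\mu_p(y)$ as $t\to\infty$, locally uniformly in $y$.
\item[(iv)] The density $f_G$ of $G=\log X'$ satisfies $\int|\nabla f_G|^2/f_G<\infty$.
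\end{enumerate}
\end{Pro}

The product form in (iii) is the density version of a limit in \cite{WT13}.

\begin{proof}
The distribution function of $G$ is $e^{-V(g)}$, with $V(g)=\ell(e^{-g})$. Differentiation gives the usual sum over the partitions $\mathcal P$ of $\cD$:
\[
f_G=e^{-V}\sum_{\mathcal P}\prod_{B\in\mathcal P}V_B,\qquad V_B(g)=-\partial_BV(g)=\int_{[0,\infty)^{B^c}}\lambda'(g-r)\,dr ,
\]
where $r$ vanishes on $B$. Consequently
\begin{equation}\label{eq:fstar}
f^*=e^{-\ell}\sum_{\mathcal P}\prod_{B\in\mathcal P}\ell_B,\qquad \ell_B(x)=\frac{V_B(-\log x)}{\prod_{i\in B}x_i}.
\end{equation}
Each $\ell_B$ is positive, continuous and homogeneous of order $1-|B|$, and $\ell_{\{i\}}=\partial_i\ell$.

Fix $i\in B$. Integrating the upper bound in (B) over all of $\R^{B^c}$ shows that the $B$-marginal of $\lambda'$ is at most $Ce^{-g_i}$. This marginal dominates $V_B$, and also the analogous function for each subvector $X'_I$ with $I\supset B$. The factors in \eqref{eq:fstar}, written for $Y_I^*$, are therefore bounded on $[x_0,\infty)^I$. This is (i).

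Integrating the gradient bound from $0$ to $y-y_i\one$ gives $\lambda'(y)\ge ce^{-y_i-C(\osc y)^2}$. Keeping only $r\in[0,1]^{B^c}$, we obtain
\begin{equation}\label{eq:VB}
V_B(g)\ge c\,e^{-g_i-C(\osc g)^2}.
\end{equation}
The partition into singletons now gives the bound (ii) for $f^*$ on $(0,\infty)^D$. To get it for $f$, integrate the censored coordinates over $[x_0/2,x_0]$ and use monotonicity of $\ell$.

For (iii), we have $\ell(t\one+y)=\Theta t+p\cdot y+o(1)$ and $\partial_i\ell(t\one+y)\to p_i$, while $\ell_B(t\one+y)=O(1/t)$ for $|B|\ge2$.

For (iv), note that $\int e^{\delta_0\osc(g-r)/2}\lambda'(g-r)\,dr\le Ce^{-g_i}$. By \eqref{eq:VB} and Jensen's inequality, the mean of $\osc(g-r)$ under the density $\lambda'(g-r)/V_B(g)$ is at most $C(1+|g|^2)$. Hence $|\nabla\log V_B|\le C(1+|g|^2)$, and
\[
|\nabla\log f_G(g)|\le C\Big(1+|g|^2+\sum_ie^{-g_i}\Big).
\]
The right side is square integrable, since the margins of $G$ are Gumbel.
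\end{proof}

\subsection{Reduction to an ordinary mixture}
Let $\Lambda_u=\Lambda(\max\zeta>u)<\infty$. Let $Q$ be the image of $\bP\otimes\Lambda|_{\{\max\zeta>u\}}$ under $\varphi(Y\vee\zeta\vee u)$. This measure has mass $\Lambda_u$ and describes $Y$ with one storm $\zeta$ added. For $0\le a\le a_0:=\frac12\min(1,1/\Lambda_u)$, set
\[
\widetilde P_a=(1-a\Lambda_u)P_0+aQ .
\]

\begin{Pro}\label{p:lin}
Under (B), $\He(P_a,\widetilde P_a)\le Ca$ for $0\le a\le a_0$.
\end{Pro}

\begin{proof}
Let $P_a'$ be the law of $\varphi(Y\vee aX\vee u)$. The number of points of $aX$ that exceed $u$ somewhere is Poisson with mean $a\Lambda_u$. Thus $\|P_a'-\widetilde P_a\|\le Ca^2$, and $\He(P_a',\widetilde P_a)\le Ca$. Markov kernels do not increase $\He$. It remains to show that the laws of $(1-a)Y\vee u$ and $Y\vee u$ are at distance $O(a)$.

Take a smooth vector field in the variable $\log Y_i$, equal to $-1$ on $[\log u,\infty)$ and to $0$ on $(-\infty,\log u-1]$. Run its flow on each coordinate for the time $t=-\log(1-a)$. The flow is monotone, so after censoring the result is exactly $(1-a)Y\vee u$.

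For large $x$, $\log\varphi^{-1}(x)-x$ is an analytic function of $e^{-x}$ vanishing at $0$. In the variable $G_i=-\log\varphi(Y_i)$, the field and its derivative are therefore $O(e^{G_i})$ as $G_i\to-\infty$. They vanish for large $G_i$. So the resulting field $v$ on $\R^D$ and its derivatives are bounded. Its flow acts on square roots of densities as a unitary group of $L^2$, with generator $-(v\cdot\nabla+\frac12\operatorname{div}v)$. The Hellinger distance covered in time $t$ is at most
\[
t\,\big\|v\cdot\nabla\sqrt{f_G}+\tfrac12(\operatorname{div}v)\sqrt{f_G}\big\|_2\le Ca,
\]
by Proposition \ref{p:dens}(iv).
\end{proof}

\subsection{Tail of the score}
Assume (A) and (B). Write $Q=\sum_{B\subset\cD}Q_B$ according to the set $B=\{i:\zeta_i>Y_i\vee u\}$ of sites at which the storm is observed. For $B\subset I=I(x)$, define
\[
e_B(x)=\max_{i\in B}x_i+\ell(x_{I\setminus B}),
\]
where an empty maximum is $0$. The observation equals $\varphi(\zeta_i)$ on $B$ and $Y_i^*$ on $I\setminus B$. The function $\log\varphi^{-1}(x)-x$ and its derivative are bounded on $[x_0,\infty)$. Dropping the other constraints on $(Y,\zeta)$, we see from (A) and Proposition \ref{p:dens}(i) that $Q_B$ has a density $q_B$ with
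\begin{equation}\label{eq:qB}
q_B(x)\le Ce^{-e_B(x)},\qquad q_B(x)=0\ \text{ unless }B\subset I(x)\text{ and }\chi_B>0 .
\end{equation}
The properties of $\ell$ give, for every $T\subset I$,
\begin{equation}\label{eq:key}
\ell(x_T)\le\Theta_{T\cap B}\max_{i\in B}x_i+\ell(x_{I\setminus B}),\qquad \max x\le x_0+e_B(x).
\end{equation}
Let $L=dQ/dP_0$, so that $L-\Lambda_u$ is the score of $\widetilde P_a$ at $a=0$. Put
\[
\alpha=\frac{\Theta}{\Theta-1}=\frac1{1-\eta},\qquad \rho_p=\frac{\lambda}{\mu_p},
\]
and note that $\rho_p(y+t\one)=e^{(\Theta-1)t}\rho_p(y)$.

\begin{Pro}\label{p:tail}
Assume (A), (B) and $\chi_\cD>0$. There is $\kappa\in(0,\infty)$ such that
\[
\int_{\{\rho_p>v\}}\mu_p=\kappa v^{-\alpha}\quad(v>0),\qquad P_0(L>v)\sim\kappa v^{-\alpha}\quad(v\to\infty).
\]
In particular, the score has finite variance if and only if $\eta>1/2$.
\end{Pro}

\begin{proof}
Write $L=\sum_BL_B$ with $L_B=q_B/f$. Let $B\ne\cD$, $b>1$ and $\varepsilon>0$. By \eqref{eq:qB}, \eqref{eq:key} and Proposition \ref{p:dens}(ii),
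\[
L_B^bf\le C\exp\Big\{-\big(b-(b-1)\Theta_B\big)\max_{i\in B}x_i-\ell(x_{I\setminus B})+\varepsilon\max x\Big\}.
\]
The partial derivatives of $\ell$ are positive, so $\Theta_B<\Theta$. As $\alpha-(\alpha-1)\Theta=0$, we have $b-(b-1)\Theta_B>0$ for some $b>\alpha$. For small $\varepsilon$ the bound is then integrable. Hence $P_0(L_B>v)=o(v^{-\alpha})$, and it suffices to treat $L_\cD$.

For $x>x_0\one$,
\[
L_\cD(x)=\frac{\lambda(\log\varphi^{-1}(x))\,\prod_i(\log\varphi^{-1})'(x_i)\;\bP(Y^*\le x)}{f^*(x)} .
\]
We claim that
\begin{equation}\label{eq:dom}
L_\cD(x)\le Ce^{(\Theta-1)\max x}.
\end{equation}
If $\min x\ge\frac12\max x$, this follows from (A) and Proposition \ref{p:dens}(ii). Otherwise $\ell(x)\le(\Theta-c)\max x$ by strict monotonicity, and this gain absorbs the squared logarithm.

Put $v=e^{(\Theta-1)t}$, so that $e^{t}=v^{\alpha-1}$, and substitute $x=\varphi(e^{y+t\one})$. Then
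\[
v^{\alpha-1}Q_\cD(L_\cD>v)=\int\lambda(y)\,\bP(Y^*\le x)\,1_{\{x>x_0\one,\ L_\cD(x)>v\}}\,dy .
\]
For fixed $y$ we have $x=t\one+y+o(1)$, so $L_\cD(x)/v\to\rho_p(y)$ by Proposition \ref{p:dens}(iii). The set $\{\rho_p=1\}$ is null, because it meets each line of direction $\one$ at most once. By \eqref{eq:dom}, the integrand vanishes outside a fixed set $\{\max y>-C\}$, on which $\lambda$ is integrable. Dominated convergence gives the finite limit $\kappa'=\int_{\{\rho_p>1\}}\lambda$.

By homogeneity, $\int_{\{\rho_p>v\}}\lambda=\kappa'v^{1-\alpha}$ for all $v>0$. Since $\int\lambda>0$, letting $v\to0$ shows that $\kappa'>0$. Finally, integration by parts yields
\[
P_0(L_\cD>v)=\int_{\{L_\cD>v\}}\frac{dQ_\cD}{L_\cD}\sim\Big(1-\frac1\alpha\Big)\kappa'v^{-\alpha}.
\]
The same computation is exact for $\int_{\{\rho_p>v\}}\lambda/\rho_p$. So $\kappa=\eta\kappa'$.
\end{proof}

\section{Inference on the mixing coefficient}\label{Se:4}

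We first suppose that everything except $a$ is known. We then remove this knowledge by using ranks, and finally consider composite procedures.

\subsection{Parametric detection using the full likelihood}
Define
\[
r_N=\begin{cases}N^{-1/2}&\text{if }\eta>1/2,\\ (N\log N)^{-1/2}&\text{if }\eta=1/2,\\ N^{-(1-\eta)}&\text{if }\eta<1/2.\end{cases}
\]
For $\tau\ge0$, let $\Pi_\tau$ be the law of the Poisson process on $\R^D$ with intensity $\mu_p+\tau\lambda$.

\begin{Th}\label{th:sharp}
Assume (A), (B) and $\chi_\cD>0$.
\begin{enumerate}
\item[(i)] Let $a_N\to0$. The minimal sum of the two error probabilities for testing $a=0$ against $a=a_N$ tends to $1$ if $a_N/r_N\to0$, and to $0$ if $a_N/r_N\to\infty$.
\item[(ii)] Let $\eta<1/2$. The laws $\Pi_\tau$ are mutually absolutely continuous. Under $a=0$, jointly for finitely many $\tau\ge0$,
\[
\frac{dP_{\tau r_N}^{\otimes N}}{dP_0^{\otimes N}}\ \xrightarrow{\ d\ }\ \frac{d\Pi_\tau}{d\Pi_0},
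\]
the limit being distributed under $\Pi_0$. In particular $P_{\tau r_N}^{\otimes N}$ and $P_0^{\otimes N}$ are mutually contiguous.
\end{enumerate}
\end{Th}

\begin{remark}
The last rate can be read from \eqref{eq:diag}. At the level $q=N^{-\eta}$, the part $Y$ produces about one joint exceedance in the sample, and the part $X$ about $a\chi_\cD N^{1-\eta}$. For $\eta<1/2$, the theorem shows that nothing else in the censored data gives a better rate.
\end{remark}

\begin{proof}
(i) For $t\ge-1$, $(\sqrt{1+t}-1)^2$ has the order of $\min(t^2,|t|)$. Take $t=a(L-\Lambda_u)$ and integrate, using Proposition \ref{p:tail}. As $a\to0$, $\He^2(\widetilde P_a,P_0)$ has exact order $a^2$, $a^2\log(1/a)$ or $a^\alpha$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$.

In the last two cases, Proposition \ref{p:lin} shows that $\He^2(P_a,P_0)$ has the same order. In the first case it gives the upper bound. For the lower bound, fix a small $q<1-F(u)$ in \eqref{eq:diag}, with $S=\cD$. Then $2\He(P_a,P_0)\ge\Gamma_a(q)-\Gamma_0(q)\ge ca$. Thus $N\He^2(P_{a_N},P_0)$ tends to $0$ or $\infty$ with $a_N/r_N$.

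(ii) We use the Kakutani criterion for Poisson processes \cite{Tak90}: two such processes with equivalent intensities have equivalent laws if the square roots of the intensities differ by an $L^2$ function. Here $\int(\sqrt{1+\tau\rho_p}-1)^2\mu_p<\infty$, by Proposition \ref{p:tail} and because $1<\alpha<2$. Martingale convergence then gives
\begin{equation}\label{eq:PLR}
\log\frac{d\Pi_\tau}{d\Pi_0}=\lim_{\varepsilon\to0}\Big[\sum_{y:\,\rho_p(y)>\varepsilon}\log(1+\tau\rho_p(y))-\tau\int_{\{\rho_p>\varepsilon\}}\lambda\Big],
\end{equation}
where the sum is over the points of the process.

Since $Nr_N^2\to0$, Proposition \ref{p:lin} allows us to replace $P_{\tau r_N}$ by $\widetilde P_{\tau r_N}$. The log-likelihood ratio becomes $\sum_k\log(1+\tau\xi_k)$, where the $\xi_k$ are independent copies of the centred variable $r_N(L-\Lambda_u)$. As $r_N=N^{-1/\alpha}$, we have $N\bP(\xi_1>v)\to\kappa v^{-\alpha}$. The values $\xi_k>\varepsilon$ therefore converge, as a finite point process, to the values $\rho_p(y)>\varepsilon$ under $\Pi_0$. Integrating the tail of $L$ also gives
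\[
N\E[\xi_1;\xi_1\le\varepsilon]=-N\E[\xi_1;\xi_1>\varepsilon]\to-\int_{\{\rho_p>\varepsilon\}}\lambda
\]
and $\limsup_N N\E[\xi_1^2;\xi_1\le\varepsilon]\le C\varepsilon^{2-\alpha}$.

For large $N$, $\tau\xi_k\ge-1/2$, so $|\log(1+\tau\xi_k)-\tau\xi_k|\le C\xi_k^2$. The terms with $\xi_k\le\varepsilon$ thus add up to $-\tau\int_{\{\rho_p>\varepsilon\}}\lambda$, with an error whose $L^1$ norm has upper limit $O(\varepsilon^{1-\alpha/2})$. Let $N\to\infty$, then $\varepsilon\to0$, and compare with \eqref{eq:PLR}. The limiting ratio is positive with mean $1$, so Le Cam's first lemma gives contiguity.
\end{proof}

\subsection{Semi-parametric detection using ranks}
Let $R_i^k$ be the rank of $Z_i^k$ at site $i$, the largest value having rank $1$. Fix a block $S$ and a number $q_0\in(0,1/e]$ with $q_0<1-F(u)$. Put
\[
n(q)=\#\Big\{k:\max_{i\in S}R_i^k\le Nq\Big\},\qquad \widehat\Theta=\frac{\log(n(q_0)/N)}{\log q_0},\qquad \widehat q=N^{-1/\widehat\Theta},
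\]
and
\begin{gather*}
T_N=N\Big(\frac1N\min_k\max_{i\in S}R_i^k\Big)^{\widehat\Theta},\qquad \widehat\chi=\frac{n(\widehat q)}{N\widehat q},\\
\Delta_N=\sqrt N\sup_{0<q\le q_0}\Big|\frac{n(q)}N-q^{\widehat\Theta}\Big| .
\end{gather*}
The statistic $T_N$ measures how surprising the most extreme joint event of the sample is under AI. All three statistics are unchanged by increasing transformations of the margins. With probability tending to $1$, they are well defined and depend only on the censored data.

\begin{Th}\label{th:rank}
Let $X$ be any simple max-stable vector and $Y$ any inverse max-stable vector with $\Theta_S>1$. Let $a=a_N$, with $\sup_Na_N<1$.
\begin{enumerate}
\item[(i)] If $a_NN^{1-\eta_S}\to\tau\in[0,\infty)$, then for all $t>0$
\[
\bP(T_N>t)\to\exp\{-t-\tau\chi_S\,t^{\eta_S}\}.
\]
In particular, rejecting $a=0$ when $T_N\le-\log(1-\gamma)$ has asymptotic level $\gamma$.
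\item[(ii)] If $\chi_S>0$ and $a_NN^{1-\eta_S}\to\infty$, then $T_N\to0$ and $\widehat\chi/(a_N\chi_S)\to1$ in probability.
\item[(iii)] Under $a=0$, $\Delta_N$ is bounded in probability, uniformly in the law of $Y$. If $\chi_S>0$ and $a_N\sqrt N\to\infty$, then $\Delta_N\to\infty$ in probability.
\end{enumerate}
\end{Th}

\begin{remark}
By \eqref{eq:diag}, $a\chi_S=\lim_{q\to0}\Gamma_a(q)/q$ is the joint upper tail dependence coefficient of $Z$ on $S$. Part (ii) estimates it with vanishing relative error, even when it is much smaller than $N^{-1/2}$.
\end{remark}

\begin{proof}
Let $n^*(q)=\#\{k:\max_{i\in S}U_i^k\le q\}$, a binomial variable with mean $N\Gamma_{a_N}(q)$. We compare it with $n(q)$ in two ways. First,
\[
|n(q)-n^*(q)|\le\sum_{i\in S}\big|\#\{k:U_i^k\le q\}-\lfloor Nq\rfloor\big| .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality therefore gives, uniformly over all models,
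\begin{equation}\label{eq:dkw}
\sup_q|n(q)/N-\Gamma_{a_N}(q)|=O_\bP(N^{-1/2}).
\end{equation}
Second, uniform order statistics are ratios of sums of exponential variables. By the strong law, for any $j_N\to\infty$,
\begin{equation}\label{eq:os}
\max_{i}\max_{j_N\le j\le N}|NU_{i,(j)}/j-1|\to0\quad\text{in probability}.
\end{equation}
So for each $\varepsilon>0$, with probability tending to $1$,
\begin{equation}\label{eq:sand}
n^*((1-\varepsilon)q)\le n(q)\le n^*((1+\varepsilon)q)\qquad\text{for all }q\in[j_N/N,1].
\end{equation}

Let $\theta(a)=\log\Gamma_a(q_0)/\log q_0$, a continuous function of $a\in[0,1)$. We have $0<\Gamma_a(q_0)<q_0$. Indeed, since $\Theta_S>1$, the vector $(1-a)Y$ has positive probability of exceeding the threshold at all sites of $S$, and also at some but not all of them. Independently, $aX$ stays below the threshold with positive probability. Together with \eqref{eq:diag}, this shows that on $[0,\sup_Na_N]$
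\begin{equation}\label{eq:theta}
1+c\le\theta(a)\le C,\qquad|\theta(a)-\Theta_S|\le Ca .
\end{equation}
By \eqref{eq:dkw}, $\widehat\Theta=\theta(a_N)+O_\bP(N^{-1/2})$. Put $q_N=N^{-1/\theta(a_N)}$. Then $\widehat q/q_N\to1$ in probability and $N^{c-1}\le q_N\le N^{-c}$. Moreover $q_N\sim N^{-\eta_S}$ if $a_N\log N\to0$. Note also that
\[
\{T_N>t\}=\{n(t^{1/\widehat\Theta}\,\widehat q)=0\}.
\]

(i) Here $a_N\log N\to0$. By \eqref{eq:diag}, $N\Gamma_{a_N}(xq_N)\to x^{\Theta_S}+\tau\chi_Sx$ for each $x>0$. The Poisson limit of the binomial law and \eqref{eq:sand}, with $x$ near $t^{\eta_S}$, give the result.

(ii) We have $Na_Nq_N\to\infty$ and $q_N^{\Theta_S-1}=o(a_N)$. Along indices with $a_N\le(\log N)^{-2}$ this follows from $q_N\sim N^{-\eta_S}$. Along the others it follows from $N^{c-1}\le q_N\le N^{-c}$. Hence $N\Gamma_{a_N}(xq_N)\sim Na_N\chi_Sxq_N\to\infty$ for each $x>0$. Both claims follow from Chebyshev's inequality and \eqref{eq:sand}.

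(iii) For $\theta\ge1$, the function $q^\theta\log(1/q)$ increases on $(0,1/e]$. Since $\widehat\Theta\ge1$, the supremum of $|q^{\widehat\Theta}-q^{\theta(a_N)}|$ over $q\le q_0$ is attained at $q_0$. There it equals $|n(q_0)/N-\Gamma_{a_N}(q_0)|$. By \eqref{eq:dkw}, uniformly over all models,
\[
\Delta_N=\sqrt N\sup_{q\le q_0}|\Gamma_{a_N}(q)-q^{\theta(a_N)}|+O_\bP(1).
\]
The supremum is $0$ if $a_N=0$. By \eqref{eq:diag} and \eqref{eq:theta}, $\Gamma_a(q)-q^{\theta(a)}=aq(\chi_S+o(1))$ as $q\to0$, uniformly in $a\le\sup_Na_N$. So the supremum is at least $ca_N$ if $\chi_S>0$.
\end{proof}

We next compare ranks with the full likelihood in terms of power. Fix $\tau>0$ and $\gamma\in(0,1)$. Let $\pi^*$ be the power of the Neyman--Pearson test of level $\gamma$ of $\Pi_0$ against $\Pi_\tau$.

\begin{Th}\label{th:eff}
Assume (A), with $\lambda$ positive and continuous. For all large $K$ there is a sequence of rank tests, constructed from $\lambda,\tau,\gamma,q_0$ and $K$ only, with the following properties for every $Y$ satisfying (B) and $\eta<1/2$. Its asymptotic level is $\gamma$, and its limiting power against $a=\tau N^{-(1-\eta)}$ tends to $\pi^*$ as $K\to\infty$. No test of asymptotic level $\gamma$ based on the censored data has limiting power above $\pi^*$, even if the margins and the law of $Y$ are known.
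\end{Th}

\begin{proof}
The last assertion follows from Theorem \ref{th:sharp}(ii) and the Neyman--Pearson lemma. For the construction take $S=\cD$, and let $a_N=\tau'N^{\eta-1}$ with $\tau'\in\{0,\tau\}$. Put $O_K=[-K,\infty)^D$ and
\[
y_i^k=-\log U_i^k-\eta\log N,\qquad \widehat y_i^{\,k}=\log(N/R_i^k)-\widehat\Theta^{-1}\log N .
\]
Proposition \ref{p:exc} and differentiability of $\ell$ at $\one$ give
\[
N\bP(y^1\ge y)\to e^{-p\cdot y}+\tau'\E\min_ie^{-y_i}W_i=\int_{[y,\infty)}(\mu_p+\tau'\lambda).
\]
So, for every $K$, the points $y^k$ in $O_K$ converge in law to the restriction of $\Pi_{\tau'}$ to $O_K$. This limit is finite and has no point on the boundary.

The same convergence holds for the $\widehat y^{\,k}$. Indeed, $(\widehat\Theta^{-1}-\eta)\log N\to0$ in probability. By \eqref{eq:os}, with probability tending to $1$, $\widehat y^{\,k}\in O_K$ implies $y^k\in O_{K+1}$. The points $y^k\in O_{K+1}$ are bounded in probability, so their ranks tend to infinity, and \eqref{eq:os} gives $\widehat y^{\,k}-y^k\to0$ for all of them.

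To estimate $p$, let $x_1=-\log q_0$, let $\mathbf e_i$ be the $i$th unit vector, and put
\begin{gather*}
\widehat\ell(x)=-\log\big(N^{-1}\#\{k:R_i^k\le Ne^{-x_i}\text{ for all }i\}\big),\\
\widehat p_i=N^{1/4}\big(\widehat\ell(x_1\one+N^{-1/4}\mathbf e_i)-\widehat\ell(x_1\one)\big).
\end{gather*}
At these points $\widehat\ell-\ell=O_\bP(N^{-1/2}+a_N)$, by Proposition \ref{p:exc} and the argument for \eqref{eq:dkw}. Since $a_N=o(N^{-1/2})$, we get $\widehat p\to p$ in probability.

For a configuration of points, let $M_p=\sum_{y\in O_K}\log(1+\tau\rho_p(y))$. Let $\mathcal V(p,t)$ be the probability that $M_p\ge t$ for a Poisson process of intensity $\mu_p$. Let $\widehat M$ be $M_{\widehat p}$ evaluated on the $\widehat y^{\,k}$. The test rejects when $\mathcal V(\widehat p,\widehat M)\le\gamma$.

The null law of $M_p$ is weakly continuous in $p$. The level sets of $\rho_p$ are null, so its only atom comes from the empty configuration, and has mass $\exp(-e^{\Theta K})$. Hence $\mathcal V$ is continuous at $(p,t)$ for $t>0$, while $\mathcal V(\cdot,0)=1$. It follows that $\mathcal V(\widehat p,\widehat M)$ converges in law to $\mathcal V(p,M_p)$ under $\Pi_{\tau'}$.

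Take $K>0$ with $\exp(-e^K)<1-\gamma$. The limiting rule is then the Neyman--Pearson test of exact level $\gamma$ for the process restricted to $O_K$, and $\mathcal V(p,M_p)$ has no atom at $\gamma$. As $K\to\infty$, the restricted likelihood ratios converge in $L^1$ to $d\Pi_\tau/d\Pi_0$. So the powers converge to $\pi^*$.
\end{proof}

\subsection{Detection using composite procedures}
Let $\cF$ be a family of blocks $S\subset\cD$, not all empty. We may suppose that it is closed under taking subsets.

An \textbf{$\cF$-composite statistic} is a vector $A_N=(A_{N,S})_{S\in\cF}$ which is tight under $a=0$, where $A_{N,S}$ is any measurable function of the whole censored sample at the sites of $S$, with values in a fixed Polish space. An \textbf{$\cF$-composite test} rejects when $A_N$ lies in a fixed Borel set, whose boundary is null for every weak limit point of $A_N$ under $a=0$.

The functions $A_{N,S}$ may use ranks, thresholds that move with $N$, and the true laws of $X$ and $Y$. They need not be additive or asymptotically normal. If they take values in a fixed finite set, every way of combining them is allowed. In particular, when $\cD\in\cF$, every test is $\cF$-composite. Some restriction such as tightness is necessary, because the raw data of all the pairs determine the whole sample.

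Put
\[
\Theta(\cF)=\max\{\Theta_B:B\in\cF,\ \chi_B>0\},\qquad \beta(\cF)=\max\Big\{\frac12,\ 1-\frac1{\Theta(\cF)}\Big\}.
\]
We no longer assume that $\chi_\cD>0$.

\begin{Th}\label{th:comp}
Assume (A) and (B).
\begin{enumerate}
\item[(i)] Let $\beta\in[1/2,1]$ with $\beta>1-1/\Theta(\cF)$. There is a constant $C$ such that
\begin{equation}\label{eq:main}
\Big|\E_a\prod_{S\in\cF}g_S-\E_0\prod_{S\in\cF}g_S\Big|\le C\,aN^{\beta}
\end{equation}
for all $N$, all $a$, and all measurable functions $g_S$ of the censored sample at the sites of $S$ with $|g_S|\le1$. If $a_NN^\beta\to0$, the difference between the power and the size of every $\cF$-composite test tends to $0$.
\item[(ii)] Let $\gamma\in(0,1)$. There is an $\cF$-composite rank test, not depending on the laws of $X$ and $Y$, with asymptotic level at most $\gamma$, whose power tends to $1$ whenever $\Theta(\cF)>1$, $a_NN^{\beta(\cF)}\to\infty$ and $\sup_Na_N<1$.
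\end{enumerate}
\end{Th}

\begin{remark}
By \eqref{eq:strict}, $\Theta(\cF)>1$ means that $\cF$ contains a pair which is AD under $X$. In that case $\beta(\cF)$ is the exact detection exponent. If all blocks have at most $k$ sites, $k\ge2$, then $\Theta(\cF)<k$, and $\beta=1-1/k$ is allowed in (i). For pairs this is $\beta=1/2$.
\end{remark}

\begin{remark}
Part (i) applies to any censored pairwise likelihood statistic which, up to a remainder negligible under both hypotheses, is a continuous function of tight normalized contributions of the pairs. The $F$-madogram of \cite{AMRV} uses uncensored values, but it obeys the same bound for a simpler reason. Since $F(Z_i)=F(X_i)^{1/a}\vee F(Y_i)^{1/(1-a)}$, we have $\E|F(Z_i)-F(Y_i)|=O(a)$. So the empirical madograms of $Z$ and $Y$ differ by $O_\bP(a)$.
\end{remark}

The difficulty in (i) is that the two sample laws may be almost singular, although their marginals on each block are close. The blocks overlap, so closeness of these marginals does not control a product. The next proposition does. Its proof follows the inductive idea of \cite{Sh16,RY15}, and removes one block at a time by the doubling used for hypergraphs in \cite{CHPS12}.

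Let $J$ be a finite set. For $j\in J$, let $\pi_j$ be a probability measure on a standard Borel space, with an atom of mass $1/2$ at a point $o_j$. Put $\pi=\bigotimes_j\pi_j$ and $I(x)=\{j:x_j\neq o_j\}$. Let $\cG$ be a family of subsets of $J$, closed under taking subsets. Let $\nu=\omega\pi$ be a probability measure whose density $\omega$ depends only on $I(x)$ and is positive exactly when $I(x)\in\cG$. Let $S_1,\dots,S_M\subset J$. Call $\sigma=h\pi$ \emph{admissible} if $|h|\le1$, $\int h\,d\pi=0$, and $h(x)=0$ unless $I(x)\cap S_l\in\cG$ for every $l$.

\begin{Pro}\label{p:cyl}
Consider arrays with $N$ rows and with columns indexed by $J$. Let $\Psi=\prod_{l=1}^Mg_l$, where $|g_l|\le1$ and $g_l$ depends only on the columns in $S_l$. Let $\sigma_1,\dots,\sigma_r$ be admissible. For a tuple $\mathbf k=(k_1,\dots,k_r)$ of distinct rows, let $\sigma^{\mathbf k}$ be the product measure with factor $\sigma_t$ in row $k_t$ and $\nu$ in the other rows. Then
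\[
\Big|\sum_{\mathbf k}\int\Psi\,d\sigma^{\mathbf k}\Big|\le CN^{r/2},
\]
where $C$ depends only on $J$, the sets $S_l$, $r$, and $\omega$ as a function of $I(x)$.
\end{Pro}

\begin{proof}
We use induction on $M$, simultaneously for all the other data. For $r=0$ the left side is at most $1$. For $M=0$ and $r\ge1$ it vanishes, since $\sigma_1$ has mass $0$.

Let $S=S_M$, and write a row as $(v,y)$ with $v=x_S$. The $S$-marginal $\nu_S$ has density $\omega_S(v)=\int\omega(v,y)\pi(dy)$. This depends only on $I(v)$. As $\cG$ is closed under subsets, it is positive exactly when $I(v)\in\cG$, and it is then at least $c$. Each $\sigma_t=h_t\pi$ vanishes where $\omega_S=0$. So $\nu$ and $\sigma_t$ can be disintegrated over $\nu_S$, with kernels $(\omega/\omega_S)\pi(dy)$ and $(h_t/\omega_S)\pi(dy)$.

The sum to be bounded equals $\int g_M\Xi\,d\nu_S^{\otimes N}$, where $\Xi$ is the sum over $\mathbf k$ of the integrals of $\prod_{l<M}g_l$ against these kernels. By Cauchy--Schwarz, its square is at most $\int\Xi^2d\nu_S^{\otimes N}$.

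Expand $\Xi^2$ as a sum over two tuples $\mathbf k,\mathbf k'$. Rows now have the form $(v,y,y')$, and the new column set $J'$ consists of $S$ and two copies of $J\setminus S$. The integrand is $\prod_{l<M}g'_l$, where $g_l'$ is the product of the two copies of $g_l$. It depends on the union $S_l'$ of the two copies of $S_l$. With respect to the product measure on $J'$, a row has density
\[
\frac{\omega(v,y)\omega(v,y')}{\omega_S(v)},\quad
\frac{h_t(v,y)\omega(v,y')}{\omega_S(v)},\quad
\frac{\omega(v,y)h_{t'}(v,y')}{\omega_S(v)}\quad\text{or}\quad
\frac{h_t(v,y)h_{t'}(v,y')}{\omega_S(v)},
\]
according as it occurs in neither tuple, only as $k_t$, only as $k'_{t'}$, or as $k_t=k'_{t'}$. All four densities are bounded by $C$.

The first defines a probability measure $\nu'$ of the required form. Its family $\cG'$ consists of the subsets of $J'$ whose traces on both copies of $J$ lie in $\cG$. The second density has integral $0$. Where it is nonzero, we have $I(v,y)\cap S_l\in\cG$ and $I(v,y')\in\cG$, and hence $I(v,y,y')\cap S_l'\in\cG'$. So it is a bounded multiple of an admissible density. The same holds for the third.

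Group the terms according to which equalities $k_t=k'_{t'}$ hold. The number of groups depends only on $r$. In a group with $j$ equalities, fix the $j$ common rows, in at most $N^j$ ways, and fix their entries. The remaining sum is over $2(r-j)$ distinct rows among $N-j$, with $M-1$ factors. By induction it is at most $CN^{r-j}$ in absolute value. Integrating the fixed entries against the fourth density costs only a constant. Each group thus contributes at most $CN^r$, and we take the square root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comp}]
(i) Let $\Psi=\prod_Sg_S$. We may assume $a\le a_0$. By Proposition \ref{p:lin}, replacing $P_a$ by $\widetilde P_a$ changes the expectation by at most $Ca\sqrt N$. Fix $t\in[0,a_0]$, and note that $\widetilde P_t\ge P_0/2$. For a signed measure $\sigma$ of mass $0$, put
\[
\cA(\sigma)=\sum_{k=1}^N\int\Psi\,d\big(\widetilde P_t^{\otimes(k-1)}\otimes\sigma\otimes\widetilde P_t^{\otimes(N-k)}\big).
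\]
The derivative in $t$ of $\int\Psi\,d\widetilde P_t^{\otimes N}$ is $\cA(Q-\Lambda_uP_0)$. It suffices to bound this by $CN^\beta$, uniformly in $t$. We have the two elementary bounds
\begin{equation}\label{eq:elem}
|\cA(\sigma)|\le N\|\sigma\|,\qquad|\cA(\sigma)|\le\sqrt N\,\|d\sigma/d\widetilde P_t\|_{L^2(\widetilde P_t)} .
\end{equation}
The second is Cauchy--Schwarz applied to a sum of independent centred variables.

We cut $Q$ into small pieces. For $z\in\{x_0,x_0+1,\dots\}^D$, with $I=I(z)$, consider the cell $\prod_{i\in I}(z_i-1,z_i]\times\{x_0\}^{I^c}$. These cells partition $\Omega$. Fix $z$ and $B\subset I$ with $\chi_B>0$. Let $Q_{B,z}$ be the restriction of $Q_B$ to the cell, let $b$ be its mass, and put $\delta=e^{-e_B(z)}$. By \eqref{eq:qB}, its density and $b$ are at most $C\delta$.

To this piece we attach a background law. For $i\in I$, let $\pi_i$ give mass $1/2$ to $x_0$ and spread mass $1/2$ uniformly on $(z_i-1,z_i]$. The other coordinates are held at $x_0$. Let $\cG=\{T\in\cF:T\subset I\}$, and let $\nu$ be $\pi$ conditioned on $I(x)\in\cG$. For $T\in\cG$ we have $T\cap B\in\cF$ and $\chi_{T\cap B}>0$, so \eqref{eq:key} gives
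\[
\ell(z_T)\le\Theta(\cF)\,e_B(z).
\]
Choose $\theta>\Theta(\cF)$ with $(1-\beta)\theta<1$. By Proposition \ref{p:dens}(ii) and the second inequality in \eqref{eq:key}, $f\ge c\delta^\theta$ holds $\nu$-almost everywhere. Since $\nu\le m$, we can write
\[
\widetilde P_t=w\nu+(1-w)P'',\qquad w=c\delta^\theta\le\tfrac12,
\]
for a probability measure $P''$. Now split
\[
Q_{B,z}-bP_0=\sigma+b(\nu-P_0),\qquad\sigma=Q_{B,z}-b\nu .
\]
As $d\nu/d\widetilde P_t\le1/w$ and $dP_0/d\widetilde P_t\le2$, \eqref{eq:elem} gives $b|\cA(\nu-P_0)|\le C\delta\sqrt{N/w}$.

For $\sigma$, expand every factor $\widetilde P_t$ into its two components:
\[
\cA(\sigma)=\sum_{\mathcal K\subset\{1,\dots,N\}}w^{|\mathcal K|-1}(1-w)^{N-|\mathcal K|}\sum_{k\in\mathcal K}\int\Psi\,d\sigma^{k,\mathcal K}.
\]
Here $\sigma^{k,\mathcal K}$ has factor $\sigma$ in row $k$, $\nu$ in the other rows of $\mathcal K$, and $P''$ outside $\mathcal K$. Fix the rows outside $\mathcal K$, and apply Proposition \ref{p:cyl} with $r=1$, $J=I$ and the blocks $S\cap I$, $S\in\cF$. These blocks belong to $\cG$ and $|\sigma|\le C\delta\pi$, so $\sigma/(C\delta)$ is admissible. The constant of the proposition depends only on $I$ and $\cF$. The inner sum is therefore at most $C\delta\sqrt{|\mathcal K|}$ in absolute value. Jensen's inequality for the binomial law gives
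\[
|\cA(\sigma)|\le C\delta w^{-1}\sqrt{Nw}=C\delta\sqrt{N/w}.
\]

We combine these estimates with the first bound in \eqref{eq:elem}. Taking a geometric mean with weights $2\beta-1$ and $2-2\beta$,
\[
|\cA(Q_{B,z}-bP_0)|\le C\min\big\{N\delta,\ \sqrt N\,\delta^{1-\theta/2}\big\}\le CN^\beta\delta^{1-(1-\beta)\theta}.
\]
The last exponent is positive, and $\delta\le Ce^{-\max z}$. Summing over $B$ and $z$ proves \eqref{eq:main}.

Now let $a_NN^\beta\to0$. Every subsequence has a further subsequence along which $A_N$ converges in law under $a=0$. Apply \eqref{eq:main} to bounded continuous functions of the $A_{N,S}$. Products of such functions determine weak convergence on a finite product of Polish spaces. So $A_N$ has the same limit under $a_N$, and the two rejection probabilities have the same limit.

(ii) Compute $T_N$ and $\Delta_N$ for each $S\in\cF$ with $|S|\ge2$. Each block reports whether $T_N\le t_0$ or $\Delta_N\ge1/t_0$, and the test rejects if some block does. By Theorem \ref{th:rank}, a small $t_0$, depending only on $\gamma$ and $\cF$, gives asymptotic level at most $\gamma$. For the power, take a block attaining $\Theta(\cF)$. Use Theorem \ref{th:rank}(ii) if $\Theta(\cF)\ge2$, and Theorem \ref{th:rank}(iii) otherwise.
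\end{proof}

\section{Examples}\label{Se:5}

\subsection{Models satisfying the assumptions}
For $i\in B$, let $h_{B,i}$ be the possibly defective density of $(\log(W_j/W_i))_{j\in B\setminus\{i\}}$ under the measure $W_i\,d\bP$. A change of variables in the spectral representation gives
\[
\lambda_B(y)=e^{-y_i}\,h_{B,i}\big((y_j-y_i)_{j\in B\setminus\{i\}}\big).
\]
So (A) holds if all the $h_{B,i}$ exist and are bounded.

\textbf{Brown--Resnick model} \cite{KSH09}. Suppose that the Gaussian increments between one site and the others have a nonsingular covariance matrix. Then the $h_{B,i}$ are non-degenerate Gaussian densities. The model satisfies (A) when used for $X$, and (B) when used for $X'$.

\textbf{Truncated extremal Gaussian (TEG) model} \cite{Sch02}. Here $W_i=c\max(\epsilon_i,0)1_{\{s_i\in\mathcal B\}}$, where $\epsilon$ is Gaussian, $s_i$ is the $i$th site and $\mathcal B$ is an independent random set. Suppose that the correlation matrix of $\epsilon$ is nonsingular. Under $W_i\,d\bP$, the positive ratios $r_j=W_j/W_i$ have density at most $C(1+|r|)^{-|B|-1}$. This remains bounded after multiplication by the Jacobian $\prod_jr_j$, so (A) holds. If $\mathcal B$ is a disk of fixed radius, then $\chi_B>0$ exactly when an open disk of that radius covers the sites of $B$.

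\subsection{Size of the gain}
Inclusion--exclusion for the maximum of the $W_i'$ gives
\begin{equation}\label{eq:bonf}
\Theta_S\ge|S|-\sum_{\{i,j\}\subset S}\big(2-\Theta_{\{i,j\}}\big).
\end{equation}
Three sites therefore have $\eta<1/2$ as soon as their three pairwise coefficients are below $3/5$.

The model selected in \cite{AMRV} combines a TEG process with an inverse Brown--Resnick process. The composite likelihood fit has disk radius $1364.5$ km. Its pairwise coefficient at distance $h$ km is
\[
\Theta_{\{i,j\}}=2\Phi\Big(3.457\sqrt{(1-e^{-h/3102.4})/2}\Big),
\]
where $\Phi$ is the standard normal distribution function. As an illustration, take three aligned sites $700$ km apart. Then $\chi_\cD>0$, and the pairwise values are about $1.73$, $1.73$ and $1.86$. By \eqref{eq:bonf}, $\Theta>2.3$. These three sites already give a detection exponent above $0.56$, whereas pairs from any fixed number of sites give at most $1/2$.

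If both components are non-degenerate Brown--Resnick and the variogram of $X'$ tends to infinity, \eqref{eq:bonf} shows that $\Theta\to D$ as the sites move apart. The exponent then approaches $1-1/D$.

The alternatives which pairs miss matter for extrapolation. Let $\eta<1/2$, $\chi_\cD>0$ and $N^{\eta-1}\ll a_N\ll N^{-1/2}$. By \eqref{eq:diag}, all sites exceed their $(1-1/N)$-quantile with probability equivalent to $a_N\chi_\cD/N$. The AI model gives $N^{-\Theta}$, which is too small by a factor that eventually exceeds $N^{\Theta-2+\eta}$.

\section{Conclusions}\label{Se:6}

Under (A) and (B), the exponent at which asymptotic dependence can be detected in a censored max-mixture is set by the smallest $\eta_S$ among the blocks that a single storm can cover. When this coefficient is below $1/2$, a rank test on such a block improves on $N^{-1/2}$ by a power of $N$, and no pairwise composite test does so.

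The results are asymptotic, for fixed sites and independent replications, and the constant in \eqref{eq:main} may be very large. The lower bounds concern censored data. They exclude degenerate spectral laws, such as that of the Smith model at many sites, although Theorem \ref{th:rank} covers these. The level of the rank tests relies on the inverse max-stable form of $Y$. Gaussian AI components and serially dependent replications are not treated here.

\end{document}
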